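# Exact Optimisers of Maximal Coding Rate Reduction Can Fail Out of Distribution: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximal coding rate reduction (MCR²) learns representations by expanding the data as a whole while compressing each class. Zhou et al. (2026a) showed that a near-optimal MCR² encoder can misclassify almost every target input, even when source and target share their support. Their construction needs a positive coding gap and a diverging density ratio, and every exact optimiser in it has zero target error. We remove both requirements.

First, write the feature dimension as $d=rK+s$, where $K$ is the number of balanced classes and $1\le s\le K$. With a perfectly stable feature and enough within-class variation to attain the coding optimum, exact optimisation guarantees correct target prediction if and only if $s>K/2$. This holds for all $2\le d\le K$, and for all large $K$ when $r$ and the precision are fixed.

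Second, arbitrarily little label noise can make *every* global optimiser fail. We construct a covariate shift with bounded density ratio and $d>K$ in which the source Bayes rule is almost perfect everywhere. Every optimiser has small source error, yet every classifier built on it has target error close to one.

Third, above the threshold we determine the worst target error as a function of a small coding gap and the density ratio, with the sharp leading constant. Requiring a shared optimal coding operator prevents none of the exact failures.

## 1 Introduction

Maximal coding rate reduction (Yu et al., 2020) scores a representation by a difference of log-determinants. The objective underlies white-box architectures such as ReduNet (Chan et al., 2022). Its optimisers place different classes in orthogonal subspaces when the class ranks are constrained (Yu et al., 2020) or the norm constraint is replaced by a penalty (Wang et al., 2024). It is therefore natural to ask whether optimal coding protects a classifier against distribution shift.

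Zhou et al. (2026a) studied this question with two classes and two-dimensional features. Their Theorem 3.3 gives an encoder within $\eta$ of the optimum whose target error is at least $1-\eta$, although a perfectly stable feature is available and all environments have the same support. Their Theorem 4.1 shows that an invariance constraint does not exclude this encoder.

Those results leave two possible sources of reliability. One is exact optimisation: under common support, every exact optimiser in their model has zero target error (their Proposition B.1). The other is a limit on the shift: their density ratio diverges as $\eta\to0$, and they leave guarantees under a bounded ratio open. We show that both protections can fail together, and identify the threshold at which this happens. Under an explicit condition on the dimensions, which always holds for $d\le K$, our contributions are the following.

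- **Exact optimisers fail below a sharp threshold.** We keep the perfectly stable feature, balanced labels, common support and arbitrary source weights, and reduce the coding gap to zero. We compute the worst target error exactly: it is $0$, $1-1/K$ or $1$, according to $K$ and the remainder of $d$ modulo $K$ (Theorem 3.2).
- **All optimisers can fail, with all classifiers.** Arbitrarily little label noise forces the failure. Neither a choice among optimisers nor retraining the classifier on target labels repairs it (Theorem 3.4).
- **Above the threshold, the coding gap controls target error.** We prove matching first-order bounds in the product of the gap and the density ratio (Theorem 3.6). The binary case shows that the construction of Zhou et al. is asymptotically extremal.

## 2 Method

### 2.1 The population objective

Fix $K,d\ge2$ and a precision $\epsilon>0$, and put $a=d/\epsilon^2$. Labels are uniform on $[K]=\{1,\dots,K\}$ in every environment. An encoder is any map $f$ from inputs to the unit sphere of $\mathbb R^d$. Its class moments in environment $e$ are $M_{e,y}=\mathbb E_e[f(X)f(X)^\top\mid Y=y]$. Its coding value is $J_e(f)=J(M_{e,1},\dots,M_{e,K})$, where

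$$
J(M_1,\dots,M_K)=\frac12\log\det\Big(I+\frac aK\sum_yM_y\Big)-\frac1{2K}\sum_y\log\det(I+aM_y).
$$

Let $J_\star$ be the maximum of $J$ over positive semidefinite matrices of trace one. Given positive source weights $w_e$ summing to one, training maximises $J_{\rm tr}=\sum_ew_eJ_e$.

The risk of a classifier $g$ is $\mathcal L_e(g\circ f)=P_e(g(f(X))\ne Y)$. We call $g$ *source-optimal* if it minimises the source error $\sum_ew_e\mathcal L_e(g\circ f)$ over all classifiers. This is the formulation of Zhou et al. (2026a).

### 2.2 Problems and worst-case prediction risk

A *problem* consists of a finite input set, finitely many weighted sources $P_e$, and a target $P_{\rm te}$. These laws of $(X,Y)$ must all have the same support.

A problem is *noiseless* if some coordinate $C$ of the input always equals $Y$. It is *attainable* if $\max_fJ_{\rm tr}(f)=J_\star$. By Lemma 3.1 below, every noiseless problem with $d\le K$ is attainable. For $d>K$, attainability asks for enough variation within each class.

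Let $W_0$ be the supremum of $\mathcal L_{\rm te}(g\circ f)$ over noiseless attainable problems, global maximisers $f$, and source-optimal $g$. Define $W(\eta,\rho)$ similarly, using a single source $P$, targets with $P_{\rm te}\le\rho P$, and encoders with $J_{\rm tr}(f)\ge J_\star-\eta$. The single source may be a pooled mixture of environments.

### 2.3 The range of dimensions

Throughout, write

$$
d=rK+s,\qquad r\ge0,\quad 1\le s\le K.
$$

We call $(K,d,a)$ *regular* if

$$
\frac{Ks^2}{d^2}\ \ge\ 8r^2\Big(1+\frac Ka\Big)^2\log(\mathrm e+a).\tag{1}
$$

Every triple with $d\le K$ is regular, because then $r=0$. For fixed $r\ge1$ and $\epsilon$, we have $K/a\le\epsilon^2$, so (1) holds once $s$ exceeds a constant multiple of $\sqrt{K\log K}$. Regularity implies $s\ge2$.

## 3 Exactly optimal coding does not ensure OOD generalisation

We begin by identifying the optimal moments. All proofs are in Appendix B.

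**Lemma 3.1 (Optimal moments).** *Let $(K,d,a)$ be regular. There are numbers $\mu\ge\beta$ with $r\mu+\beta=1$ and $s/(2d)\le\beta\le s/d$ such that $J=J_\star$ if and only if*

$$
M_y=\mu\sum_{j=1}^rq_{y,j}q_{y,j}^\top+\beta v_yv_y^\top,\qquad \sum_yv_yv_y^\top=\frac Ks\Pi_V.\tag{2}
$$

*Here the $rK$ vectors $q_{y,j}$ are orthonormal, $V$ is their $s$-dimensional orthogonal complement, $\Pi_V$ is its projector, and the $v_y$ are unit vectors in $V$. If $r=0$, then $\beta=1$ and $\mu$ plays no role.*

Thus each class has $r$ private directions and one direction in a common space $V$. The frame identity in (2) allows at most $K/s$ classes to use the same line of $V$. Two classes can therefore share a code only when $s\le K/2$.

**Theorem 3.2 (Worst target error at an exact optimum).** *If $(K,d,a)$ is regular, then*

$$
W_0=\begin{cases}0,&s>K/2,\\ 1-1/K,&K\text{ odd and }K/3<s\le K/2,\\ 1,&\text{otherwise.}\end{cases}
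$$

*The positive values are approached with any prescribed number of distinct sources and any prescribed weights, while $P_{\rm te}\le(16d/s)P_e$ for every source. If $d>K$ or $K=2d$, they are also approached, without this ratio bound, with source error tending to zero.*

**The smallest example.** Take $K=4$ and $d=2$. Split the classes into two pairs, and give the members of each pair opposite signs $\sigma_y$. Let $C=Y$, and let $S=\sigma_Y$ except with probability $\delta$, when $S=-\sigma_Y$. Encode the first pair by $(S,0)^\top$ and the second by $(0,S)^\top$.

This encoder is exactly optimal for every $\delta$ and every precision. A classifier fitted at small $\delta$ has error $1-\delta$ after reversal. The positive coding gap in the binary construction has disappeared.

The threshold also persists for the small remainders excluded by (1).

**Proposition 3.3 (Small remainders).** *If $r\ge1$ and*

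$$
\frac Kd-2\Big(1+\frac Ka\Big)\sqrt{\frac{\log(1+a)}K}\ \ge\ \frac2{2r+1},\tag{3}
$$

*then $W_0\ge2s/K$. Consequently, for each $r$ and $\epsilon$ there is $K_0$ such that, for all $K\ge K_0$ and all $1\le s\le K$, we have $W_0=0$ if and only if $s>K/2$.*

Reliability is therefore not monotone in the feature dimension. For $K=1000$ and $\epsilon=1/2$, checking (1) and (3) gives:

| $d$ | 384 | 768 | 1024 | 1500 | 1536 |
|---|---|---|---|---|---|
| $W_0$ | $1$ | $0$ | $\ge0.048$ | $1$ | $0$ |

### 3.1 Arbitrarily little noise can make every optimiser fail

Theorem 3.2 exhibits a bad optimiser. In the next result, there is no good one.

**Theorem 3.4 (Failure of every optimiser with every classifier).** *Let $(K,d,a)$ be regular, with $K=ms$ for an integer $m\ge4$. Fix $\alpha\in(0,1)$, the number of sources, and their weights. There is an attainable problem with the following properties.*

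1. *The conditional law of $Y$ given $X$ is the same in all environments, and $P_{\rm te}\le4(rm+1)P_e$ for every source.*
2. *One input coordinate $C$ is the unique Bayes classifier in every environment. Its error is at most $\alpha$.*
3. *Every global maximiser $f$ of $J_{\rm tr}$ satisfies*
$$\min_g\mathcal L_{\rm te}(g\circ f)\ge1-\frac3m.$$
4. *If $d>K$, the sources are distinct, and every global maximiser has source-optimal error at most $1/(rm+1)$.*

*For any fixed $\epsilon$, $r$ and $m$, the regularity hypothesis holds for all sufficiently large $s$.*

**Meaning and scope.** Take $r\ge1$ and $m$ large. Every optimiser then performs well on the sources and is almost useless on the target. The dimension is no obstacle to prediction: since $d>K$, a one-hot encoding of $C$ has error at most $\alpha$ everywhere.

The density-ratio bound does not depend on $\alpha$. Its order is optimal, because the errors in parts 3 and 4 require a ratio of at least $(1-3/m)(rm+1)$. The assumption $\alpha>0$ is also necessary.

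**Proposition 3.5 (Noiseless problems retain a good optimiser).** *If $(K,d,a)$ is regular, every noiseless attainable problem has a global maximiser whose source-optimal classifiers have zero target error.*

### 3.2 Above the threshold, the coding gap controls target error

Below the threshold, the examples above have zero gap and finite density ratio, so these two quantities cannot certify reliable prediction. Above it, their product is what matters.

**Theorem 3.6 (Sharp dependence on gap and shift).** *Fix a regular triple with $s>K/2$, and put*

$$
c_\star=\frac{a^2\beta}{2(1+a\beta)}\Big(2-\frac Ks\Big).
$$

*As $\eta\downarrow0$, uniformly over $\rho\ge1$,*

$$
(1-o(1))\min\Big\{\frac{\rho\eta}{c_\star},\frac{2\lfloor K/2\rfloor}K\Big\}\le W(\eta,\rho)\le\min\Big\{(1+o(1))\frac{\rho\eta}{c_\star},1\Big\}.
$$

*In particular, $W(\eta,\rho)\sim\min\{\rho\eta/c_\star,1\}$ for even $K$. The upper bound also holds with noisy labels, with the gap measured from $J_\star$.*

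For $K=d=2$, we obtain $c_\star=a^2/(2(1+a))$. The single-source construction of Zhou et al. has $\eta\sim c_\star\delta$ and $\rho=(1-\delta)/\delta$. Theorem 3.6 shows that no binary planar construction can produce almost complete failure with an asymptotically smaller product $\rho\eta$.

## 4 Shared optimal coding does not remove the exact failures

Motivated by invariant risk minimisation (Arjovsky et al., 2019), Zhou et al. (2026a) define invariant coding rate reduction (ICR²). A matrix $A\in\mathbb R^{d\times d}$ is admissible for $f$ if $Af$ has unit norm on every input. ICR² maximises $J_{\rm tr}(Af)$ over pairs for which $A$ maximises $J_e(Af)$ among admissible matrices in every source.

**Corollary 4.1 (ICR² has the same optimal representations).** *In an attainable problem, the representations $Af$ given by optimal ICR² pairs are exactly the global maximisers of $J_{\rm tr}$. Hence Theorems 3.2 and 3.4 and Propositions 3.3 and 3.5 also hold for ICR².*

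Previously, under common support, ICR² was known to admit a failing feasible solution. Corollary 4.1 shows that all its optimal solutions can fail.

## 5 Discussion and scope

**Why the objective is responsible.** In Theorem 3.4, minimising source classification error returns $C$ and succeeds. MCR² instead favours class moments of low rank. An input that can carry several labels must have its code in the range of each corresponding moment. At an optimum, those ranges meet in at most a line, so the encoder discards the information that distinguishes the labels.

**Exact and approximate optimisation.** The statement about every classifier concerns exact optimisers. A small perturbation can make an encoder injective, after which an unrestricted classifier recovers $C$. By compactness, the offending codes still approach the shared lines as the gap tends to zero. We do not analyse training dynamics.

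**What remains open.** We assume balanced classes and unrestricted encoders. For $d>K$, we do not determine the value of $W_0$ outside (1), and our guarantees for exact optimisers assume attainability.

## 6 Conclusion

Exact optimisation, common support and a bounded density ratio do not together make MCR² reliable. In the range studied here, the deciding question is whether two classes can share a line in the $s$ leftover dimensions. When they cannot, the coding gap gives a sharp risk bound. When many can, arbitrarily little label noise can make every optimiser fail.

## Reproducibility statement

The paper contains no experiments. Appendix B specifies all constructions and proves all results, using standard linear algebra and one stated theorem on tight frames.

## Appendix overview

Appendix A discusses earlier work. Appendix B.1 proves Lemma 3.1, and B.2 defines the main construction. Appendices B.3–B.8 prove the remaining results in order.

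## A Related work

### A.1 The geometry of coding rate reduction

Yu et al. (2020) prove orthogonality under rank constraints that sum to at most $d$. This is consistent with (2), whose ranks sum to $(r+1)K>d$ when $s<K$. Wang et al. (2024) characterise the maximisers of a penalised objective. They relate it to the norm-constrained problem at high precision, including the balanced case where $K$ divides $d$. Wang et al. (2026) prove local error bounds for the penalised objective, which control distance to the maximisers rather than target risk.

Maximising the expansion term for vectors of prescribed lengths is the sum-capacity problem for CDMA. Rupf and Massey (1994) solved it for equal lengths, which is essentially the case $r=0$ of Lemma 3.1. Viswanath and Anantharam (1999) solved it in general, and Appendix B.4 uses their water-filling arrangement. Here the lengths must also be optimised against the compression term.

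### A.2 Distribution shift, noise and prediction risk

The closest work is Zhou et al. (2026a). We take from it the population formulation, the reversal of an environmental bit, and ICR². Its Appendix C.2 also notes that second moments ignore signs, a fact used in our noiseless examples.

Zhou et al. (2026b) study label noise in MCR², including when concentrated errors overturn a clean class direction. Theorem 3.4 concerns global optimisers at every positive noise level. Its collapse resembles minority collapse (Fang et al., 2021), but the classes are balanced. It also rules out a repair by last-layer retraining (Kirichenko et al., 2023). Theorem 3.6 is an analogue of the surrogate-risk bounds of Bartlett et al. (2006).

## B Proofs of the main results

Put $b=a/K$, $h=1+1/b$ and $T=\sum_yM_y$. We use the following result.

**Frame theorem** (Viswanath and Anantharam, 1999; Casazza et al., 2006). *If $0<\omega_j\le L$ and $\sum_j\omega_j=kL$ for a positive integer $k$, there are unit vectors $u_j\in\mathbb R^k$ with $\sum_j\omega_ju_ju_j^\top=LI_k$.*

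### B.1 Optimal moments

*Proof of Lemma 3.1.*

**Step 1: Bound the objective class by class.** For $L\ge0$, define

$$
\psi_L(\lambda)=\frac{b(\lambda-L)}{1+bL}-\log\frac{1+b\lambda}{1+bL},\qquad \psi_L^+(\lambda)=\psi_L(\lambda)\mathbf 1\{\lambda>L\}.
$$

Both functions are nonnegative, convex and $C^1$, and $\psi_L$ vanishes only at $L$. Since $\operatorname{tr}T=K$,

$$
\log\det(I+bT)=A_L-\operatorname{tr}\psi_L(T),\qquad A_L=d\log(1+bL)+\frac{b(K-dL)}{1+bL}.
$$

List the positive eigenvalues $\omega_j$ of all the $M_y$, with eigenvectors $z_j$ that are orthonormal within each class. Let $G$ be the Gram matrix of the vectors $\sqrt{\omega_j}z_j$. It has diagonal $(\omega_j)$ and the same nonzero eigenvalues as $T$. Applying Jensen's inequality to the spectral measure of $G$ at each coordinate vector gives the classical trace bound

$$
\operatorname{tr}\psi_L(T)\ge\operatorname{tr}\psi_L^+(T)=\operatorname{tr}\psi_L^+(G)\ge\sum_j\psi_L^+(\omega_j).\tag{4}
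$$

Equality in the first inequality means $T\succeq LI$. Equality in the last forces $z_j$ to be orthogonal to all other listed vectors whenever $\omega_j>L$. Indeed, the tangent to $\psi_L^+$ at such an $\omega_j$ touches the graph only there. The spectral measure is then a point mass, so the $j$th coordinate vector is an eigenvector of $G$.

Set $\phi_L(\lambda)=\psi_L^+(\lambda)+K^{-1}\log(1+a\lambda)$. On the probability simplex in $\mathbb R^d$, let $\Phi_L(\lambda)=\sum_i\phi_L(\lambda_i)$. Writing $\lambda(M_y)$ for the decreasing spectrum, we obtain

$$
2J\le A_L-\sum_y\Phi_L(\lambda(M_y)).\tag{5}
$$

**Step 2: Locate the minimisers of $\Phi_L$.** Suppose $r\ge1$. Put $\beta_0=s/d$ and $\Lambda=\log(\mathrm e+a)$. Take $L\in[1/(r+1),K/d]$, so that $\beta_0\le1-rL\le L$. Let $\lambda$ minimise $\Phi_L$, with its coordinates in decreasing order.

The point with $r$ coordinates equal to $L$ and one equal to $1-rL$ has value at most $(r+1)\log(1+a)/K$. Also $\sum_i\log(1+a\lambda_i)\ge\log(1+a)$. Hence $\sum_i\psi_L^+(\lambda_i)\le r\Lambda/K$.

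Since $\psi_L''\ge h^{-2}$ on $[0,1]$, we have $\psi_L^+(\lambda_i)\ge(\lambda_i-L)_+^2/(2h^2)$. Cauchy–Schwarz and (1) now give

$$
\sum_{i\le r}(\lambda_i-L)_+\le rh\sqrt{2\Lambda/K}\le\beta_0/2.
$$

Therefore $\sum_{i>r}\lambda_i\ge\beta_0/2>0$.

The function $\phi_L$ is strictly concave on $[0,L]$, so at most one coordinate of a minimiser lies in $(0,L)$. It follows that $\lambda_r\ge L$. The remaining mass is at most $1-rL\le L$, and must therefore occupy a single coordinate. Thus $\lambda$ belongs to the convex set

$$
\Big\{\lambda_1,\dots,\lambda_r\ge L,\quad \lambda_{r+1}=1-\sum_{i\le r}\lambda_i\ge\beta_0/2,\quad\lambda_i=0\ \ (i>r+1)\Big\}.
$$

**Step 3: Prove uniqueness.** Parametrise this set by its first $r$ coordinates. For arguments at least $\beta_0/2$, the second derivative of $K^{-1}\log(1+a\lambda)$ is at least $-4/(K\beta_0^2)$. In the interior, the second derivative of $\Phi_L$ in direction $u\in\mathbb R^r$ is consequently at least

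$$
\frac{\|u\|^2}{h^2}-\frac4{K\beta_0^2}\Big(\|u\|^2+\Big(\sum_iu_i\Big)^2\Big)\ge\Big(\frac1{h^2}-\frac{4(r+1)}{K\beta_0^2}\Big)\|u\|^2.
$$

The coefficient is positive by (1), because $8r^2\Lambda>4(r+1)$. So $\Phi_L$ is strongly convex on the set. By symmetry, its unique decreasing minimiser on the simplex is

$$
(\mu(L),\dots,\mu(L),\beta(L),0,\dots,0),\qquad \mu(L)\ge L\ge\beta(L)\ge\beta_0/2.
$$

Uniqueness, compactness and joint continuity of $\Phi_L(\lambda)$ show that $\beta(L)$ is continuous.

**Step 4: Choose the level.** At $L=1/(r+1)$, the point with $r+1$ equal coordinates lies in the convex set and has zero gradient. Hence $\beta(L)=L\ge sL/K$. At $L=K/d$, we have $\beta(L)\le1-rL=sL/K$. The intermediate value theorem gives a level with

$$
K\beta=sL.\tag{6}
$$

Fix this $L$ and the corresponding $\mu,\beta$. Then $\beta\le s/d$.

If $s<K$, then $\beta<L$, and we claim that $\mu>L$. Otherwise, moving mass from coordinate $r+1$ to the first coordinate would change $\Phi_L$ at rate $\phi_L'(L)-\phi_L'(\beta)<0$. If $s=K$, then $\mu=\beta=L=1/(r+1)$.

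For $r=0$, take $L=K/d\ge1$. Now $\phi_L$ is strictly concave on $[0,1]$, so the minimisers are the vertices of the simplex. Equation (6) holds with $\beta=1$.

**Step 5: Characterise equality.** Configurations (2) exist by the frame theorem. For each of them, $T$ equals $\mu I$ on $V^\perp$ and $LI$ on $V$, so (4) is an equality. Hence they are optimal, and

$$
2J_\star=A_L-K\min\Phi_L.\tag{7}
$$

Conversely, an optimum must have the minimising spectrum in every class and equality in (4). If $s<K$, the $rK$ eigenvectors of weight $\mu>L$ are orthogonal to all other listed vectors. On their complement $V$, we have $\beta\sum_yv_yv_y^\top\succeq LI$. The traces agree by (6), which gives (2).

If $s=K$, comparing traces gives $T=LI$. The $d$ listed vectors then satisfy $\sum_jz_jz_j^\top=I$, so they are orthonormal. This again gives (2). ∎

**A consequence.** Let $f$ be a global maximiser in an attainable problem with regular parameters. Since the weights are positive, $J_e(f)=J_\star$ in every source. Let $H_y$ be the span of the codes that occur with label $y$. By common support, $H_y$ is the range of $M_{e,y}$ in every environment. Applying (2) in any one source yields

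$$
H_y\cap H_{y'}=\mathbb Rv_y\cap\mathbb Rv_{y'}\qquad(y\ne y').\tag{8}
$$

Evaluating the frame identity along $v_y$ shows that at most $K/s$ classes share its line.

### B.2 A model with stable and environmental features

Assume regularity. Partition $[K]$ into groups of size at most $K/s$. Apply the frame theorem with the group sizes as weights. This gives a configuration (2) in which $v_y$ is constant on each group. Choose signs $\sigma_y\in\{\pm1\}$ so that both occur in every group with at least two members.

The input is $X=(C,S,U)$. The stable feature $C$ is uniform on $[K]$. The environmental feature $S$ equals $\sigma_C$, flipped independently with probability $\delta_e\in(0,1)$.

The variable $U$ is independent of $(C,S)$ and supplies within-class variation. If $r=0$, set $U=0$ and $\pi_e=1$. If $r\ge1$, then $\beta\le s/d\le1/2$. In that case, choose $\pi_e\in(0,\beta)$ and set, for $j\in[r]$,

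$$
P_e(U=0)=\pi_e,\qquad P_e(U=(j,k))=\begin{cases}(\beta-\pi_e)/r,&k=\pm1,\\(1-2\beta+\pi_e)/r,&k=0.\end{cases}
$$

The label is $Y=C$, with one exception. When $U=0$, with probability $\alpha$ it is redrawn uniformly from the group of $C$. Thus $Y$ is uniform and independent of $U$, and its conditional law given $X$ does not depend on the environment.

Define

$$
f_0(X)=\begin{cases}Sv_C,&U=0,\\ (q_{C,j}+kv_C)/\sqrt{1+k^2},&U=(j,k).\end{cases}
$$

For $r=0$, its class moments are $v_yv_y^\top$. For $r\ge1$, the cross terms with $k=\pm1$ cancel. The coefficient of $v_yv_y^\top$ is $\pi_e+(\beta-\pi_e)=\beta$, and that of each $q_{y,j}q_{y,j}^\top$ is $(1-\beta)/r=\mu$. Hence $J_e(f_0)=J_\star$ in every source.

In the target, use a flip probability $\delta_{\rm te}\in(0,1)$. Set $U=0$ with probability $1-\tau$, where $0<\tau<1$, and otherwise draw $U$ as in the first source. All joint supports coincide.

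If $r\ge1$ and every $\pi_e$ lies in $[\beta/2,3\beta/4]$, the target-to-source ratio for $U$ is at most $2/\beta$ at zero and at most $2$ elsewhere. Therefore

$$
P_{\rm te}(U=u)\le(4d/s)P_e(U=u)\quad\text{for all }u,e.\tag{9}
$$

For $r=0$, this bound is immediate.

### B.3 The worst error of an exact optimiser

*Proof of Theorem 3.2.*

**Step 1: Upper bounds.** Suppose that class $y$ is alone on its line in $V$. By (8), none of its codes occurs with another label. Each has positive source probability, so every source-optimal classifier labels them correctly.

If $s>K/2$, every class is alone on its line, and the target error is zero. If $s>K/3$, each line carries at most two classes. For odd $K$, some class is then alone, and the error is at most $1-1/K$.

**Step 2: Lower bounds.** Let $s\le K/2$, and use B.2 with $\alpha=0$. For even $K$, take the groups to be pairs. For odd $K$, use pairs and one triple if $s\le K/3$, and pairs and one singleton otherwise. Choose distinct $\delta_e<1/2$ and put $\delta_{\rm te}=1-\tau$.

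Consider a class $y$ that is not a singleton. At the code $-\sigma_yv_y$, its weighted source mass is $K^{-1}\sum_ew_e\pi_e\delta_e$. A member of its group with the opposite sign has the larger mass $K^{-1}\sum_ew_e\pi_e(1-\delta_e)$ there. Thus no source-optimal classifier on $f_0$ predicts $y$ at that code.

In the target, class $y$ receives that code with probability at least $(1-\tau)^2$. Letting $\tau\downarrow0$ proves the lower bounds.

**Step 3: Control the shift or the source error.** With $\delta_e\in[1/4,1/2)$, the ratio for $S$ given $C$ is at most $4$. Together with (9), this gives $P_{\rm te}\le(16d/s)P_e$.

Alternatively, if $r\ge1$, every code with $U\ne0$ identifies its label. The source error is at most $\max_e\pi_e$, which may be arbitrarily small. If $K=2d$, the $d$ group directions are orthonormal. The source error is then $\sum_ew_e\delta_e$, which may also be arbitrarily small. ∎

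### B.4 Small remainders

*Proof of Proposition 3.3.* The first four steps do not use regularity.

**Step 1: Rearrange an optimum.** Consider any finite list of weights $\omega_j\ge0$ and unit vectors $z_j$, assigned to classes so that each class has total weight one. Define the class moments by summing $\omega_jz_jz_j^\top$. Hadamard's inequality, applied to $I$ plus $a$ times each class Gram matrix, gives

$$
F:=\log\det\Big(I+b\sum_j\omega_jz_jz_j^\top\Big)-\frac1K\sum_j\log(1+a\omega_j)\le2J\le2J_\star.\tag{10}
$$

Take the weights to be all $Kd$ eigenvalues of an optimal tuple, in decreasing order. With the corresponding eigenvectors, $F=2J_\star$.

Let $k\le d-1$ be the least nonnegative integer with $(d-k)\omega_{k+1}\le\sum_{j>k}\omega_j$. In this proof, put $L=\sum_{j>k}\omega_j/(d-k)$. Then $\omega_j>L$ for $j\le k$, and $\omega_j\le L$ for $j>k$.

Call a choice of directions an *arrangement* if $z_1,\dots,z_k$ are orthonormal and $\sum_{j>k}\omega_jz_jz_j^\top$ is $L$ times the projector onto their complement. Arrangements exist by the frame theorem, or trivially if $L=0$. Their total matrix $T'$ has spectrum $(\omega_1,\dots,\omega_k,L,\dots,L)$, so it attains equality in (4). By (4) and (10), every arrangement has $F=2J_\star$ and is optimal.

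Each class has at most one weight in $(0,L)$. Otherwise, slightly spreading two such weights while preserving their sum would leave the spectrum of an arrangement unchanged and strictly increase $F$.

**Step 2: Bound the level.** If $k=0$, then $L=K/d$. Otherwise $K/d\le\omega_1\le1$. Split off mass $(\omega_1-L)/2$ from $\omega_1$, and place it along an eigenvector of $T'$ with eigenvalue $L$. The first term of $F$ increases by $-\log(1-u^2)\ge u^2$, where

$$
u=\frac{b(\omega_1-L)}{2+b(\omega_1+L)}\ge\frac{\omega_1-L}{2h}.
$$

The subtracted term increases by at most $\log(1+a)/K$. By (10), $\omega_1-L\le2h\sqrt{\log(1+a)/K}$. In either case, (3) gives $L\ge2/(2r+1)$, that is, $1-rL\le L/2$.

**Step 3: Pair the small weights.** Suppose a class has more than $r$ positive weights. Its largest $r$ weights are at least $L$. Its remaining mass is at most $L/2$, and so forms a single weight, which we call small.

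Let $N$ be the number of such classes. There are at most $rK$ other positive weights, so some $s$-dimensional subspace is orthogonal to all their directions. Taking the trace of $T'\succeq LI$ on that subspace gives $sL\le NL/2$. Thus $N\ge2s$.

Form $s$ disjoint pairs of small weights. Each pair sums to at most $L$, so we may treat it as one weight in the frame theorem. This gives an arrangement in which the members of each pair have a common direction.

**Step 4: Construct the problem.** Let $X=(C,S)$ with $C=Y$. Given $Y=y$, let $S$ take the directions of class $y$ with their weights as probabilities. Give the two classes in each pair opposite signs $\sigma_y$. If their common direction is $z$, split each small weight $\omega$ into mass $(1-\delta)\omega$ at $\sigma_yz$ and mass $\delta\omega$ at $-\sigma_yz$.

The encoder $f(X)=S$ attains $J_\star$. For sufficiently small $\delta>0$, the partner of $y$ has more mass than $y$ at $-\sigma_yz$. Concentrating the target law of each paired class at this code, while retaining the support, gives error tending to at least $2s/K$.

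**Step 5: Deduce the threshold.** For $r=0$, use Theorem 3.2. For fixed $r\ge1$ and $\epsilon$, and all large $K$, condition (1) holds whenever $s\ge K/4$. Condition (3) holds whenever $s\le K/4$, because then $K/d\ge1/(r+1/4)$ and the subtracted term tends to zero uniformly. ∎

### B.5 Failure of every optimiser

*Proof of Theorem 3.4.*

**Step 1: Choose the environments.** Use B.2 with $s$ groups of size $m$, the given $\alpha$, and $\tau=1/m$. Set every flip probability, including the target's, to $1/2$. If $r\ge1$, choose distinct $\pi_e\in[\beta/2,3\beta/4]$. The problem is attainable, and part 1 follows from (9) and $d/s=rm+1$.

When $U\ne0$, the label equals $C$. When $U=0$, the label $C$ has conditional probability $1-\alpha+\alpha/m$, and every other label has probability at most $\alpha/m$. This proves part 2.

**Step 2: Force the collisions.** Let $f$ be any global maximiser, and let $v_y$ now denote its directions in (2). Fix a group and two of its labels $y\ne y'$. Since $\alpha>0$, every input with $U=0$ and $C$ in this group occurs with both labels. Its code lies in $H_y\cap H_{y'}$, and therefore equals $\pm v_y$ by (8).

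Consequently, $f$ takes at most $2s$ values on $\{U=0\}$. Any classifier outputs at most $2s$ labels there. In the target, $Y$ is uniform on $K$ labels conditional on $U=0$. Hence

$$
\mathcal L_{\rm te}(g\circ f)\ge(1-\tau)\Big(1-\frac{2s}K\Big)=\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)\ge1-\frac3m.
$$

**Step 3: Bound the source error.** Predict $y$ at every code that belongs to $H_y$ and to no other class space. Fix a source and its representation (2). By (8), this rule can err on class $y$ only at $\pm v_y$. Moreover,

$$
P_e(f(X)\in\{\pm v_y\}\mid Y=y)\le v_y^\top M_{e,y}v_y=\beta\le\frac1{rm+1}.
$$

This proves part 4. Finally, for fixed $\epsilon,r,m$, the left side of (1) grows linearly in $s$, while the right side is $O(\log s)$. ∎

### B.6 A good optimiser without noise

*Proof of Proposition 3.5.* Theorem 3.2 covers $s=K$, so suppose $2\le s<K$. Take a global maximiser. The sum of the projectors onto the spaces $H_y$ has eigenvalue $K/s>1$ on $V$ and eigenvalue $1$ on $V^\perp$. Thus $V$ and the lines $H_y\cap V$ are the same in every source.

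There is a tight frame of $K$ pairwise non-parallel unit vectors in $\mathbb R^s$. The standard harmonic frames suffice: for $y\in[K]$, take

$$
\sqrt{\tfrac2s}\Big(\cos\tfrac{(2j-1)\pi y}K,\ \sin\tfrac{(2j-1)\pi y}K\Big)_{j=1}^{s/2}
\quad\text{or}\quad
\sqrt{\tfrac2s}\Big(\tfrac1{\sqrt2},\ \big(\cos\tfrac{2\pi jy}K,\ \sin\tfrac{2\pi jy}K\big)_{j=1}^{(s-1)/2}\Big),
$$

according as $s$ is even or odd.

Identify $V$ with $\mathbb R^s$. To the codes of class $y$, apply an orthogonal map that fixes $V^\perp$ and sends $v_y$ to the $y$th frame vector. This defines an encoder because the input determines the label. The new encoder satisfies (2) in every source, and each class is alone on its line. Step 1 of B.3 gives zero target error. ∎

### B.7 The sharp risk bound

*Proof of Theorem 3.6.* Put $B=K/s\in[1,2)$ and $\kappa=a^2\beta/(1+a\beta)$, so that $c_\star=\kappa(2-B)/2$. Use the level $L$ from B.1.

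**Step 1: Bound the mass outside the leading eigenspaces.** Suppose $J\ge J_\star-\eta$. By compactness, the moments lie within $o(1)$ of the optimal set, uniformly over all distributions and encoders.

Let $N_y$ project onto the top $r+1$ eigenvectors of $M_y$. Optimal moments have a spectral gap $\beta>0$ after these eigenvalues. Continuity of spectral projectors and (2) give

$$
\sum_yN_y\preceq B'I,\qquad B\le B'=B+o(1)<2.
$$

Let $\ell_y=1-\operatorname{tr}(N_yM_y)$ be the sum of the remaining eigenvalues. Move all this mass to eigenvalue $r+1$. By the mean value theorem, this lowers $\Phi_L$ by

$$
\big(\phi_L'(0)-\phi_L'(\beta)+o(1)\big)\ell_y=\big(\kappa/K+o(1)\big)\ell_y.
$$

The resulting value is at least $\min\Phi_L$. With $\bar\ell=K^{-1}\sum_y\ell_y$, equations (5) and (7) therefore imply

$$
2\eta\ge(\kappa-o(1))\bar\ell.\tag{11}
$$

**Step 2: Convert this bound to prediction risk.** Fix a code $z$. Let $p_y=P(Y=y\mid f(X)=z)$, with maximum $p_*$ attained at $y_*$. Put $t_y=z^\top N_yz\in[0,1]$, so that $\sum_yt_y\le B'$. Every other posterior probability is at most $\bar p=\min\{p_*,1-p_*\}$. Hence

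$$
\sum_yp_yt_y\le p_*t_{y_*}+\bar p(B'-t_{y_*})\le p_*+(1-p_*)(B'-1).
$$

Equivalently, $1-\sum_yp_yt_y\ge(2-B')(1-p_*)$. Averaging over $z$ shows that the source-optimal error is at most $\bar\ell/(2-B')$. By (11), this is at most $(1+o(1))\eta/c_\star$. Multiplying by $\rho$ bounds the target error. Neither noiselessness nor attainability was used.

**Step 3: Construct an extremal frame.** Let $p=\lfloor K/2\rfloor<s$, and choose orthonormal $e_1,\dots,e_p\in V$. On their complement in $V$, apply the frame theorem to $p$ weights equal to $2-B$, together with one weight equal to $1$ if $K$ is odd. Each weight is at most $B$, and their sum is $B(s-p)$.

Denote the first $p$ resulting vectors by $u_k$. Give the $k$th pair of classes the directions

$$
v_y=\sqrt{B/2}\,e_k+\sigma_y\sqrt{1-B/2}\,u_k,
$$

with opposite signs $\sigma_y$. Give the unpaired class, if present, the last vector. Each pair contributes $Be_ke_k^\top+(2-B)u_ku_k^\top$, so the frame identity in (2) holds.

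**Step 4: Perturb the optimum.** Let $C=Y$. Given $Y=y$, let $S$ initially have mass $\mu$ at each $q_{y,j}$ and mass $\beta$ at $v_y$. Include an independent input coordinate $U$ with probabilities $(\mu,\dots,\mu,\beta)$ in both environments. An encoder of $(C,U)$ then attains $J_\star$, whatever the law of $S$.

Fix $\theta\in(0,1)$. For a class $y$ in pair $k$, remove mass $(2+\theta)t$ from $v_y$. Place mass $(1+\theta)t$ at $\sigma_ye_k$ and mass $t$ at $-\sigma_ye_k$. Use the encoder $f(X)=S$.

Its class moment changes by $(2+\theta)t(e_ke_k^\top-v_yv_y^\top)$. This matrix has trace zero and is supported on $V$, where $T=LI$. The expansion term therefore has zero first derivative. For the compression term,

$$
\operatorname{tr}\big[(I+aM_y)^{-1}(e_ke_k^\top-v_yv_y^\top)\big]=\frac{a\beta}{1+a\beta}\Big(1-\frac B2\Big).
$$

Writing $\gamma=2p/K$, we obtain

$$
J_\star-J_{\rm tr}(f)=\gamma(1+\theta/2)c_\star t+O(t^2).
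$$

Choose $t=\eta/(\gamma(1+\theta)c_\star)$. For all sufficiently small $\eta$, independently of $\rho$, the construction is valid, $t\le1-\theta$, and the gap is at most $\eta$.

**Step 5: Choose the target.** No source-optimal classifier predicts $y$ at $-\sigma_ye_k$, because its partner has more mass there. In the target, raise this class-conditional mass from $t$ to $\min\{\rho t,1-\theta\}$, and scale down the other masses of the class proportionally.

The support and label prior are unchanged, and $P_{\rm te}\le\rho P$. The target error is at least

$$
\min\Big\{\frac{\rho\eta}{(1+\theta)c_\star},\ (1-\theta)\gamma\Big\}.
$$

Since $\theta$ is arbitrary, the lower bound follows uniformly in $\rho$. ∎

### B.8 Shared coding optimality

*Proof of Corollary 4.1.* Every admissible $Af$ is a unit-norm encoder, so $J_e(Af)\le J_\star$. If $f$ maximises $J_{\rm tr}$ in an attainable problem, then $J_e(f)=J_\star$ in every source. Hence $(f,I)$ is feasible for ICR² and has the largest possible value $J_\star$. Conversely, every optimal pair must have $J_{\rm tr}(Af)=J_\star$, so $Af$ is a global maximiser. ∎
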